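\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Online Learning Beyond Point Masses:\\
An Infinite Hierarchy of Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
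\maketitle

\begin{abstract}
Mohan and Tewari \cite{MT} introduced online learning with quantum examples and found that measuring each example on arrival is essentially optimal. They asked whether the classical and quantum models diverge once the adversary is kept away from point masses. We show that, against smooth adversaries, learnability splits into an infinite strict hierarchy. For every $j\ge0$, some class is learnable by measuring $j+1$ examples jointly, while every learner that measures at most $j$ at a time (or sees classical examples, if $j=0$) does no better than guessing, at every horizon. This holds for boolean classes in the realizable setting, and for classes with infinitely many labels in the agnostic setting, where infinitely many labels are necessary. On $n$-bit inputs, the one extra example lowers the total loss from $\Omega(n/\log n)$, which is nearly the classical value, to a constant.
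\end{abstract}

\section{Introduction}

A quantum example, as defined by Bshouty and Jackson \cite{BJ}, replaces a random labeled point by a superposition of all labeled points. Arunachalam and de Wolf \cite{AdW} proved that such examples save at most a constant factor in distribution-free batch learning of boolean functions to small error. Mohan and Tewari \cite{MT} took the question online: in round $t$, an adversary picks a distribution $D_t$ and hands over the corresponding quantum example. For finite label sets, their results say two things.
\begin{enumerate}[noitemsep]
\item Quantum examples make no new class learnable.
\item Measuring each example in the standard basis is optimal, up to a logarithmic factor at worst.
\end{enumerate}
Their lower bounds use point masses, for which a quantum example is just a classical one. They therefore ended by asking whether the models diverge when $D_t$ is forced to be spread out.

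We answer this question under the standard restriction of that kind, \emph{smoothness}: the density of the inputs is at most $1/\sigma$ with respect to the uniform measure. Both statements then fail. Moreover, what can be learned depends on exactly how many examples the learner can measure together. Let $\mathsf L_j$ be the family of classes that are learnable with joint measurements on $j$ examples, and let $\mathsf L_0$ be the family learnable from classical examples. We prove that, for every $\sigma\in(0,1]$,
\begin{equation}\label{eq:hierarchy}
\mathsf L_0\subsetneq\mathsf L_1\subsetneq\mathsf L_2\subsetneq\mathsf L_3\subsetneq\cdots.
\end{equation}

The building block is a random class of $N^{j+1/2}$ functions on $N$ points. The joint states of $j+1$ examples live in dimension about $N^{j+1}$, which leaves room for them to be nearly orthogonal. The joint states of $j$ examples do not have this room. Dimension counting proves very little here, since it allows $j\log N$ bits per measurement, and two such measurements could determine the target. We show that every measurement on $j$ examples in fact reveals only $O(\log\log N)$ bits, in a sense that survives adaptive repetition.

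\subsection{Our Contributions}

Table \ref{table} collects our bounds. Our contributions are:
\begin{itemize}[noitemsep]
\item proving (\ref{eq:hierarchy}) for boolean classes in the realizable setting,
\item proving (\ref{eq:hierarchy}) in the agnostic setting, with arbitrary adaptive label noise, when the label set is infinite,
\item giving a gap of $O(1)$ versus $\Omega(n/\log n)$ between consecutive levels on $n$-bit inputs, for both batch and online learning, and
\item showing, as a complement, that the agnostic hierarchy needs infinitely many labels (Theorem \ref{thm:collapse}).
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
Class & Setting & $j$ examples at a time & $j+1$ examples at a time\\\hline
Boolean, $n$ bits & Real. & $\Omega_j(n/\log n)$ (Cor.~\ref{cor:finite}) & $O_j(\sigma^{-j-1})$ (Cor.~\ref{cor:finite})\\
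Boolean, $\cB_j$ & Real. & $\ge T/2$ (Thm.~\ref{thm:online-lb}) & $O_j(\sigma^{-j-1})$ (Thm.~\ref{thm:real})\\
Multiclass, $\cM_j$ & Real. & $T$ (Thm.~\ref{thm:online-lb}) & $O_j(\sigma^{-j-1})$ (Thm.~\ref{thm:real})\\
Multiclass, $\cM_j$ & Agn. & $T$ (Thm.~\ref{thm:online-lb}) & $O_j(\sigma^{-1/2}T^{1-\frac1{2j+4}}\log T)$ (Thm.~\ref{thm:agn})\\\hline
\end{tabular}
\caption{Worst-case expected loss or regret over $T$ rounds against $\sigma$-smooth adversaries.}
\label{table}
\end{table}

\paragraph{Notes on Table \ref{table}}
\begin{itemize}[noitemsep]
\item The lower bounds hold for noiseless, uniformly distributed examples, and for learners that choose their measurements adaptively. The upper bounds hold against adaptive adversaries.
\item The first row assumes $T\ge n$. Its class has classical loss $O_j(n)$, so the lower bound is tight up to a factor $\log n$.
\item The classes $\cB_j$ and $\cM_j$ do not depend on $T$ or $\sigma$. They come from a random construction, and we make no claim about running time.
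\end{itemize}

\subsection{Related Works}

\paragraph{Smooth Adversaries.}
Smoothness has been studied extensively in classical online learning \cite{RST,HRS,BDGR}, also with unbounded label sets \cite{RaST}. Under a fixed distribution, classical boolean learnability is equivalent to the existence of finite covers \cite{BI}. Theorem \ref{thm:collapse} uses the same covering and packing arguments.

\paragraph{Quantum Examples under a Fixed Distribution.}
Fourier sampling learns parities from $O(1)$ uniform quantum examples \cite{BV}, which essentially gives the first inclusion in (\ref{eq:hierarchy}) for realizable learning with $\sigma=1$. Its tolerance to noise rests on an overlap argument \cite{AC,GKZ}, which we also use. For agnostic learning with random labels, Caro et al.\ \cite{Caro} obtained an advantage from a modified kind of example and left the power of standard examples open. A polynomial gap between joint and single-example measurements is known for low-degree polynomials \cite{ABDY}. In the other direction, if $m$ examples identify an $n$-bit function under joint measurements, then $O(nm^2)$ examples measured separately do so too \cite{AHS}. Our batch gap meets this limit up to a factor $\log n$, for every fixed $j$.

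\paragraph{Multi-Copy Measurements.}
Highly entangled measurements are needed for some hidden subgroup problems \cite{HMRRS}. Hierarchies in the number of jointly measured copies are known for testing and estimating properties of mixed states \cite{CCHL,NTGK,YLD}, and the last two works separate consecutive levels. These are the results closest to ours. Their hard instances are not quantum examples, and by \cite{AHS} their exponential gaps cannot occur in exact learning of functions. To our knowledge, no such hierarchy was known for learning classical functions, in either the batch or the online setting. The fact that random ensembles yield little information to a measurement is familiar from locking \cite{HLSW}. We need it for tensor powers, with an error small enough to be iterated.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and gathers the probabilistic tools. Section \ref{sec:batch} analyzes random classes in the batch setting. Section \ref{sec:online} describes the online model and proves the hierarchy. Section \ref{sec:conclusion} lists open questions.

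\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $j\ge0$ is fixed and $J=j+1$. Constants in $O_j$ and $\Omega_j$ depend only on $j$. We write $(t)_+=\max(t,0)$, $\log=\log_2$, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The all-ones vector is $\one$, and $\one[\cdot]$ is an indicator. We put $[k]=\{0,\dots,k-1\}$.

\subsection{Quantum Basics}

The input space $\cX$ is $\{0,1\}^n$ or $\{0,1\}^{\mathbb N}$, with the uniform measure $\mu$. The label set $\cY$ is countable, and all functions are measurable. We identify a distribution $D$ on $\cX\times\cY$ with its density with respect to $\mu$ times counting measure. Its \emph{quantum example} is the unit vector
\[
\psi_D=\sqrt D\in L^2(\mu)\otimes\ell^2(\cY).
\]
On a finite domain this is the usual state $\sum_{x,y}\sqrt{\Pr_D(x,y)}\ket{x,y}$. Measuring it in the standard basis gives a draw from $D$.

The accuracy of $h:\cX\to\cY$ is $\acc(h,D)=\Pr_{(x,y)\sim D}[h(x)=y]$. The \emph{uniform example} of $h$ is $\psi_h(x,y)=\one[y=h(x)]$, so that $\ip{\psi_g}{\psi_h}=\mu(g=h)$.

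We allow general measurements (POVMs). In finite dimension, such a measurement is given by a measure $\nu$ on outcomes and matrices $Q_o\succeq0$ with $\int Q_o\,d\nu(o)=I$. On a state $\rho$, the outcome has density $\mathrm{tr}(Q_o\rho)$.

\begin{definition}[$j$-copy learner]
For $j\ge1$, a $j$-copy learner may store any number of quantum examples. It accesses them only by choosing at most $j$ of them, measuring these jointly, and discarding them. Its choices may depend on all earlier outcomes and on private randomness, and its classical resources are unlimited. A $0$-copy learner receives a draw from $D$ in place of $\psi_D$. An $\infty$-copy learner is an arbitrary quantum learner.
\end{definition}

\subsection{Probability Theory Basics}

We use Hoeffding's inequality, and the following inequality \cite{Rio}, valid for real martingale differences $d_1,\dots,d_m$ and $p\ge2$:
\begin{equation}\label{eq:rio}
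\Big\|\sum_t d_t\Big\|_p^2\le(p-1)\sum_t\|d_t\|_p^2 .
\end{equation}
In the next two lemmas, $(\cG_b)$ is a filtration and $b$ ranges over $1,\dots,m$.

\begin{lemma}[Experts with sampled gains]\label{lem:hedge}
Let $\cE$ be finite. Let $\hat g_b\in[0,1]^{\cE}$ be $\cG_{b+1}$-measurable, and put $g_b=\E[\hat g_b\mid\cG_b]$. Exponential weights computes from $\hat g_1,\dots,\hat g_{b-1}$ a distribution $q_b$ on $\cE$ such that
\[
\E\Big[\max_{i\in\cE}\sum_b g_b(i)-\sum_b\ip{q_b}{g_b}\Big]\le\sqrt{2m\ln|\cE|}.
\]
\end{lemma}
\begin{proof}
With $\hat g_b$ in place of $g_b$, the bracket is always at most $\sqrt{(m/2)\ln|\cE|}$ \cite[Theorem 2.2]{CBL}. Hoeffding's lemma gives the same bound on $\E\max_i\sum_b(g_b(i)-\hat g_b(i))$. Finally, $\E\ip{q_b}{\hat g_b}=\E\ip{q_b}{g_b}$.
\end{proof}

\begin{lemma}[No outcome is overdue for long]\label{lem:discover}
Let $o_b$ be a $\cG_{b+1}$-measurable element of a countable set, and put $p_b(h)=\Pr[o_b=h\mid\cG_b]$. Let $\tau_h$ be the first $b$ with $o_b=h$, or $m$ if there is none. Then
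\[
\E\sup_h\sum_{b\le\tau_h}p_b(h)\le1+\ln(1+m^2).
\]
\end{lemma}
\begin{proof}
Let $P_b=p_1+\dots+p_b$, let $U_b$ be the complement of $\{o_1,\dots,o_b\}$, and put $\Phi_b=\sum_{h\in U_b}(e^{P_b(h)}-1)$, so that $\Phi_0=0$. Since $(1-p)e^p\le1$,
\[
\E[\Phi_b\mid\cG_b]=\sum_{h\in U_{b-1}}(1-p_b(h))\big(e^{P_b(h)}-1\big)
\le\sum_{h\in U_{b-1}}\big(e^{P_{b-1}(h)}-1+p_b(h)\big)\le\Phi_{b-1}+1 .
\]
Hence $\E\sum_b\Phi_b\le m^2$. Every $h$ lies in $U_{\tau_h-1}$, so $P_{\tau_h}(h)\le1+\ln(1+\sum_b\Phi_b)$. Jensen's inequality finishes the proof.
\end{proof}

\section{Quantum Batch Learning}\label{sec:batch}

Fix $k\ge2$, and let $N=2^n$ and $K=\lceil N^{j+1/2}\rceil$. We assume $n\ge n_j$, where $n_j$ is a large enough constant that does not depend on $k$. Consider functions $f_1,\dots,f_K:\{0,1\}^n\to[k]$. The uniform example of $f_a$ is the vector
\[
\psi_a=k^{-1/2}u+\xi_a\in\C^N\otimes\C^k,\qquad
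u=\frac1{\sqrt{Nk}}\sum_{x,y}\ket{x,y},\qquad
\xi_a=\frac1{\sqrt N}\sum_x\ket x\otimes\Big(\ket{f_a(x)}-\frac{\one}k\Big).
\]
The vector $\xi_a$ lies in $W=\C^N\otimes\one^\perp$, and $\ip{\xi_a}{\xi_{a'}}=\mu(f_a=f_{a'})-1/k$.

Let $\Xi_a^{(i)}$ be $\xi_a^{\otimes i}$ with every coordinate set to zero in which two of the $i$ inputs coincide, and let $\Xi_a^{(0)}=1$. Then
\begin{equation}\label{eq:trunc}
\|\Xi_a^{(i)}\|\le1,\qquad\|\xi_a^{\otimes i}-\Xi_a^{(i)}\|^2\le i^2/N .
\end{equation}
Put $p=128\ln(8K)$ and $B=500(Jp)^J=O_j(n^J)$.

\begin{definition}[Good family]
The family $f_1,\dots,f_K$ is good if the following hold.
\begin{enumerate}[noitemsep,label=(G\arabic*)]
\item $|\ip{\xi_a}{\xi_{a'}}|\le\sqrt{2\ln K/N}$ for all $a\ne a'$.
\item $\|\sum_{a\in S}s_a\Xi_a^{(i)}\|^2\le B|S|$ for all $1\le i\le J$, all index sets $S$ with $|S|\le N^i$, and all signs $s_a=\pm1$.
\end{enumerate}
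\end{definition}

The linear forms in $\Xi_a^{(i)}$ are heavy-tailed when $i\ge3$. To prove (G2) we use decoupling and set the largest terms aside, an approach taken from work on random matrices with heavy-tailed columns \cite{GLPT}.

\begin{lemma}[Random families are good]\label{lem:good}
Independent uniformly random functions $f_1,\dots,f_K$ form a good family with probability at least $1-(J+1)/K$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, (G1) fails with probability at most $K^{-2}$. Fix $1\le i\le J$ and write $\Xi_a=\Xi_a^{(i)}$. We show that (G2) fails for this $i$ with probability at most $1/K$.

\emph{Step 1: a tail bound.} We claim that, for every fixed real vector $w$,
\begin{equation}\label{eq:moment}
\|\ip w{\Xi_a}\|_p\le(ip/N)^{i/2}\|w\|.
\end{equation}
The vectors $\zeta_x=\ket{f_a(x)}-\one/k$ are independent, have mean zero, and have norm at most one. Order the inputs, and suppose first that $w$ is supported on tuples $x_1<\dots<x_i$. Grouping terms by $x_i$ gives
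\[
Z:=N^{i/2}\ip w{\Xi_a}=\sum_x\sum_y Z_{x,y}\,\zeta_x(y).
\]
Here $Z_{x,y}$ is an expression of the same form and of order $i-1$, built from the slice of $w$ whose last coordinate is $(x,y)$. It involves only the $\zeta_{x'}$ with $x'<x$, so the sum over $x$ is a martingale. By (\ref{eq:rio}), Cauchy--Schwarz, and the triangle inequality in $L^{p/2}$,
\[
\|Z\|_p^2\le p\sum_x\Big\|\sum_yZ_{x,y}^2\Big\|_{p/2}\le p\sum_{x,y}\|Z_{x,y}\|_p^2 .
\]
Induction on the order gives $\|Z\|_p^2\le p^i\|w\|^2$. For general $w$, split its coordinates with distinct inputs into $i!$ orthogonal pieces, according to the relative order of the inputs. This costs a factor $\sqrt{i!}\le i^{i/2}$ and proves (\ref{eq:moment}). With $\lambda=e(ip/N)^{i/2}$, Markov's inequality yields
\[
\Pr\big[|\ip w{\Xi_a}|>\lambda\|w\|\big]\le e^{-p}.
\]

\emph{Step 2: a union bound.} Take a signed index set $S$ of size $r\ge1$ and a partition $S=S_1\sqcup S_2$. Put $w=\sum_{a\in S_2}s_a\Xi_a$, and call $a\in S_1$ \emph{large} if $|\ip w{\Xi_a}|>\lambda\|w\|$. Given $w$, the indices in $S_1$ are large independently of each other. So more than $r/64$ of them are large with probability at most $2^re^{-pr/64}$. There are at most $(4K)^r$ choices of set, signs and partition, and
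\[
\sum_{r\ge1}(8Ke^{-p/64})^r=\sum_{r\ge1}(8K)^{-r}\le1/K .
\]
We may therefore assume that every choice has at most $r/64$ large indices.

\emph{Step 3: a self-bounding inequality.} Let $\beta$ be the maximum of $\|\sum_{a\in S}s_a\Xi_a\|^2/|S|$ over signed sets with $1\le|S|\le N^i$. Take a maximizer, of size $r$, and partition it uniformly at random. An ordered pair of distinct indices lands in $S_1\times S_2$ with probability $1/4$, so
\[
\beta r\le r+4\,\E\sum_{a\in S_1}s_a\ip w{\Xi_a}.
\]
By the definition of $\beta$, we have $\|w\|\le\sqrt{\beta r}$, and the signed sum of $\Xi_a$ over the large indices has norm at most $\sqrt{\beta r/64}$. The large indices thus contribute at most $\beta r/8$ to the last sum. The others contribute at most $r\lambda\sqrt{\beta r}$. Since $\lambda\sqrt r\le e(ip)^{i/2}$,
\[
\beta\le1+\beta/2+4e(ip)^{i/2}\sqrt\beta .
\]
It follows that $\beta\le4+64e^2(ip)^i\le B$.
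\end{proof}

For the rest of this section, fix a good family.

\subsection{Lower Bounds}

\begin{theorem}[Lower bound for $j$-copy batch learning]\label{thm:batch-lb}
There is a constant $c_j\in(0,1]$ with the following property. Let $a$ be uniformly random, and let $1\le T\le c_jn/\log(kn)$. Suppose that a $j$-copy learner makes at most $T$ measurements on uniform examples of $f_a$ (or sees at most $T$ draws, if $j=0$) and outputs $g$. Then
\[
\E\,\mu(g=f_a)\le1/k+2N^{-1/8}.
\]
\end{theorem}

We compare the examples with the state $\omega=\frac12uu^\dagger+\frac1{2Nk}I$, which does not depend on the target. The first lemma says that only a few targets can have an unusually large overlap with any given vector.

\begin{lemma}[Few large overlaps]\label{lem:flat}
For $0\le i\le J$ and every real vector $v$,
\[
\sum_a\Big(\ip v{\Xi_a^{(i)}}^2-\frac{B\|v\|^2}{N^i}\Big)_+\le B(1+\ln K)\|v\|^2 .
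\]
\end{lemma}
\begin{proof}
The case $i=0$ is trivial. Otherwise take $\|v\|=1$ and sort the numbers $|\ip v{\Xi_a^{(i)}}|$ as $\alpha_1\ge\alpha_2\ge\cdots$. For $r\le N^i$, apply (G2) to the top $r$ indices, with the signs of their inner products. This gives $r\alpha_r\le\sqrt{Br}$. Hence $\alpha_r^2\le\max(B/r,B/N^i)$ for every $r$, and the sum is at most $\sum_{r\le K}B/r$.
\end{proof}

\begin{lemma}[One measurement reveals little]\label{lem:one}
Let $j\ge1$ and $A=(kn)^{C_j}$, where $C_j$ is a large enough constant. For any measurement on $j$ examples, let $\pi_a$ and $\pi_0$ be the outcome densities on $\psi_a^{\otimes j}$ and on $\omega^{\otimes j}$. Then
\begin{equation}\label{eq:one}
\E_a\int(\pi_a-A\pi_0)_+\,d\nu\le AN^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Expand $(k^{-1/2}u+\xi_a)^{\otimes j}$, and let $S$ denote the set of registers that hold $\xi_a$. By (\ref{eq:trunc}),
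\[
\psi_a^{\otimes j}=\Delta_a+\sum_{S}k^{-(j-|S|)/2}\;\Xi_a^{(|S|)}\otimes u^{\otimes(j-|S|)},
\qquad\|\Delta_a\|^2=O_j(1/N),
\]
where $\Xi_a^{(|S|)}$ occupies the registers in $S$. For a real vector $v$, let $v_S$ be its contraction with $u$ on every register outside $S$. Then
\begin{align*}
\ip v{\psi_a^{\otimes j}}^2&\le2\ip v{\Delta_a}^2+2^{j+1}\sum_S\ip{v_S}{\Xi_a^{(|S|)}}^2,\\
\ip v{\omega^{\otimes j}v}&=2^{-j}\sum_S\frac{\|v_S\|^2}{(Nk)^{|S|}}\ge(2k)^{-j}\sum_S\frac{\|v_S\|^2}{N^{|S|}} .
\end{align*}
Put $A_0=2(4k)^jB$. Apply Lemma \ref{lem:flat} to each $v_S$, and use $\sum_S\|v_S\|^2\le(2kN)^j\ip v{\omega^{\otimes j}v}$. This gives
\[
\E_a\Big(\ip v{\psi_a^{\otimes j}}^2-A_0\ip v{\omega^{\otimes j}v}\Big)_+
\le2\,\E_a\ip v{\Delta_a}^2+A_0(1+\ln K)\frac{N^j}K\ip v{\omega^{\otimes j}v}.
\]
All the states are real, so each $Q_o$ may be replaced by its real part, which is a sum of matrices $vv^{\mathsf T}$ with $v$ real. Add the last inequality over these terms, using the subadditivity of $(\cdot)_+$, and integrate over $o$. We obtain
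\[
\E_a\int(\pi_a-A_0\pi_0)_+\,d\nu\le O_j(1/N)+A_0(1+\ln K)N^{-1/2}.
\]
Since $A_0(1+\ln K)=(kn)^{O_j(1)}$, this implies (\ref{eq:one}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch-lb}]
For $j=0$, regard each draw as a measurement, and let $\pi_0$ be uniform on input-label pairs. Then $\pi_a\le k\pi_0$, so (\ref{eq:one}) holds in this case too. By padding, assume that there are exactly $T$ measurements, each on exactly $j$ examples.

Say that the learner \emph{succeeds} if $\mu(g=f_a)>1/k+N^{-1/8}$. Let $s_t$ be the probability of success in the experiment where the first $t$ measurements are performed on $\omega^{\otimes j}$ (or drawn from $\pi_0$, if $j=0$) and the rest on true examples. We want to bound $s_0$.

In experiments $t-1$ and $t$, the history before measurement $t$ has the same law and is independent of $a$. Given this history, the target and the $t$-th outcome, the probability of success is the same number in $[0,1]$ in both experiments. Since $\pi_a\le A\pi_0+(\pi_a-A\pi_0)_+$, inequality (\ref{eq:one}) gives
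\[
s_{t-1}\le A(s_t+N^{-1/2}),\qquad\text{and hence}\qquad s_0\le A^T(s_T+2N^{-1/2}).
\]

In experiment $T$, the output $g$ is independent of $a$. We have $\mu(g=f_a)-1/k=\ip{\psi_g}{\xi_a}$. Lemma \ref{lem:flat} with $i=1$ gives, for $C_j$ large enough,
\[
\E_a\ip{\psi_g}{\xi_a}^2\le B/N+B(1+\ln K)/K\le AN^{-1/2}.
\]
By Markov's inequality, $s_T\le AN^{-1/4}$. Therefore $s_0\le3A^{T+1}N^{-1/4}\le A^{3T}N^{-1/4}$, which is at most $N^{-1/8}$ if we take $c_j=1/(24C_j)$.
\end{proof}

\begin{remark}[Additional quantum memory]\label{rem:memory}
Suppose that the learner also carries $r$ qubits from each measurement to the next. Any state of these qubits is dominated by $2^r$ times the maximally mixed state. So $s_0$ grows by a factor of at most $2^{rT}$, and the theorem holds for $T\le c_jn/(r+\log(kn))$.
\end{remark}

\subsection{Upper Bounds}

With one more example, the square-root measurement works. We analyze it as in \cite{HJSWW}. Let $\theta_a=\xi_a/\sqrt{1-1/k}$, which is a unit vector.

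\begin{theorem}[Identification with $j+1$ examples]\label{thm:batch-ub}
There are orthonormal vectors $\chi_1,\dots,\chi_K\in W^{\otimes J}$ such that $\|\chi_a-\theta_a^{\otimes J}\|\le N^{-1/5}$ for every $a$.
\end{theorem}
\begin{proof}
Let $\Theta$ be the matrix with columns $\theta_a^{\otimes J}$, and let $G=\Theta^\dagger\Theta$. Since $K\le\dim W^{\otimes J}$, there is a polar decomposition $\Theta=U\sqrt G$ in which $U$ is an isometry into $W^{\otimes J}$. Let the $\chi_a$ be the columns of $U$, so that $\ip{\chi_a}{\theta_a^{\otimes J}}=(\sqrt G)_{aa}$. We have $2\sqrt t\ge3t-t^2$ for all $t\ge0$. Together with (G1), this gives
\[
\|\chi_a-\theta_a^{\otimes J}\|^2=2-2(\sqrt G)_{aa}\le(G^2)_{aa}-1=\sum_{a'\ne a}G_{aa'}^2\le K\Big(\frac{8\ln K}N\Big)^J .
\]
The right side is $O_j(n^JN^{-1/2})$, which is at most $N^{-2/5}$ for $n\ge n_j$.
\end{proof}

For $k=2$, the projection of $\psi_a^{\otimes J}$ onto $W^{\otimes J}$ is $2^{-J/2}\theta_a^{\otimes J}$. Measure $J$ examples with the projectors onto the $\chi_a$ and one inconclusive outcome. This returns the target with probability at least $2^{-J-1}$, and a wrong function with probability at most $N^{-2/5}$. So a $(j+1)$-copy learner identifies the target with probability $2/3$ from $O_j(1)$ examples. By Theorem \ref{thm:batch-lb}, a $j$-copy learner needs $\Omega_j(n/\log n)$ examples even to reach expected accuracy $0.51$.

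\section{Quantum Online Learning}\label{sec:online}

\subsection{Model Description}

A distribution $D$ is \emph{$\sigma$-smooth} if $\sum_yD(x,y)\le1/\sigma$ for all $x$. This constrains only the inputs. We use the protocol of \cite{MT} with this one restriction. In each round $t=1,\dots,T$:
\begin{enumerate}[noitemsep]
\item The learner chooses a function $h_t:\cX\to\cY$.
\item The adversary, knowing $h_1,\dots,h_{t-1}$, chooses a $\sigma$-smooth $D_t$ and sends one copy of $\psi_{D_t}$.
\item The learner incurs the loss $1-\acc(h_t,D_t)$, which it does not observe.
\end{enumerate}
In the realizable setting, a target $h^\star\in\cH$ is fixed, every $D_t$ satisfies $\acc(h^\star,D_t)=1$, and we count the total loss. In the agnostic setting, the labels are arbitrary and we count the regret
\[
\sup_{h\in\cH}\sum_t\acc(h,D_t)-\sum_t\acc(h_t,D_t).
\]

\begin{definition}[$j$-copy learnability]
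Given $\sigma$ and a setting, a class belongs to $\mathsf L_j$ if $j$-copy learners, which may know $T$ and $\sigma$, achieve worst-case expected loss or regret $o(T)$.
\end{definition}

The case $j=0$ is the classical distribution-based model of \cite{MT}. There the adversary also sees the earlier draws. Our results for $j=0$ hold whether or not it does.

\subsection{The Hypothesis Classes}

Let $\cX=\{0,1\}^{\mathbb N}$, and write $x_{\le n}$ for the first $n$ bits of $x$. For each $n\ge n_j$, fix a good family $(f_{n,a})_a$ with $k_n$ labels. Define
\begin{align*}
\cB_j&=\{x\mapsto f_{n,a}(x_{\le n})\oplus x_{n+1}\}_{n,a},&&\text{with }k_n=2,\\
\cM_j&=\{x\mapsto(n,f_{n,a}(x_{\le n}))\}_{n,a},&&\text{with }k_n=2^{\lceil\sqrt n\,\rceil}.
\end{align*}
We call $n$ the \emph{length} of a hypothesis. There are $2^{O_j(n)}$ hypotheses of length at most $n$. Those of length $n$ take values in a set $\cY_n$ of $k_n$ labels. They have the form $h(x)=\ell_{n,x}(f_{n,a}(x_{\le n}))$, where the bijection $\ell_{n,x}:[k_n]\to\cY_n$ is $y\mapsto y\oplus x_{n+1}$ or $y\mapsto(n,y)$. The formula
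\[
(V_n\ket{z,y})(x,y')=2^{n/2}\,\one[x_{\le n}=z,\ y'=\ell_{n,x}(y)]
\]
defines an isometry with $V_n\psi_a=\psi_h$.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds on the expected loss of $j$-copy learners]\label{thm:online-lb}
For every $T$, every $\sigma\in(0,1]$ and every $j$-copy learner, the supremum of the expected total loss over realizable adversaries is at least $T/2$ on $\cB_j$, and equals $T$ on $\cM_j$. The same lower bounds hold for agnostic regret.
\end{theorem}
\begin{proof}
Choose the target uniformly among the hypotheses of length $n$, and send its uniform example in every round. This adversary is $\sigma$-smooth for every $\sigma$, and regret equals total loss.

Fix a round $t$. The online learner gives a $j$-copy batch learner for $(f_{n,a})_a$, as follows. Apply $V_n$ to each example; for $j=0$, append random bits to the input and apply $\ell_{n,x}$ to the label. When $h_t$ has been produced, draw an infinite random string $x'$. Output the function $z\mapsto\ell_{n,x}^{-1}(h_t(x))$, where $x=(z,x')$, with an arbitrary value when $h_t(x)\notin\cY_n$. Its expected accuracy is at least that of $h_t$.

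For both classes, $n/\log(k_nn)\to\infty$. So Theorem \ref{thm:batch-lb} applies when $n$ is large, and the expected total loss is at least $T(1-1/k_n-2\cdot2^{-n/8})$. Now let $n\to\infty$.
\end{proof}

By Remark \ref{rem:memory}, the theorem persists if the learner has an additional quantum memory of any finite size, even a size that depends on $T$.

\subsection{Upper Bounds}

For a hypothesis $h$ with indices $(n,a)$, put $\theta_h=V_n\theta_a$ and $\chi_h=V_n^{\otimes J}\chi_a$. The spaces $V_nW$ of different lengths are orthogonal. For $\cM_j$, this is because the label sets are disjoint. For $\cB_j$, the space $V_nW$ consists of the functions $F(x_{\le n})(-1)^{y+x_{n+1}}$, and it suffices to integrate over $x_{n+1}$ for the larger of the two lengths.

All the $\chi_h$ are therefore orthonormal. Let $\ID$ be the measurement on $J$ examples that consists of the projectors onto the $\chi_h$, with outcomes $h$, and the complementary projector, with outcome $\perp$. The next lemma shows that $\ID$ remains useful when the examples differ from one another and are far from uniform.

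\begin{lemma}[Accuracy forces overlap]\label{lem:overlap}
Let $h$ have length $n$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item For unit vectors $\phi_1,\dots,\phi_J$, we have $|\ip{\chi_h}{\phi_1\otimes\dots\otimes\phi_J}|\ge\prod_i|\ip{\theta_h}{\phi_i}|-2^{-n/5}$.
\item If $D$ is $\sigma$-smooth, then $|\ip{\theta_h}{\psi_D}|\ge\sqrt\sigma\,\acc(h,D)-k_n^{-1/2}$.
\item If moreover $\acc(h,D)=1$, then $|\ip{\theta_h}{\psi_D}|\ge\sqrt{\sigma/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Theorem \ref{thm:batch-ub}. For the other parts, write
\[
\sqrt{1-1/k_n}\;\ip{\theta_h}{\psi_D}=\int\sqrt{D(x,h(x))}\,d\mu-\frac1{k_n}\int\sum_{y\in\cY_n}\sqrt{D(x,y)}\,d\mu .
\]
Smoothness gives $\sqrt D\ge\sqrt\sigma D$, so the first term is at least $\sqrt\sigma\,\acc(h,D)$. The subtracted term is at most $k_n^{-1/2}$ by Cauchy--Schwarz, which proves (b). In case (c), the subtracted term is $1/k_n$ times the first, so $\ip{\theta_h}{\psi_D}\ge\sqrt{(1-1/k_n)\sigma}$.
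\end{proof}

\subsubsection{Realizable setting}

\begin{theorem}[Upper bound on the expected loss of a $(j+1)$-copy learner]\label{thm:real}
For each of $\cB_j$ and $\cM_j$, and every $\sigma\in(0,1]$, some $(j+1)$-copy learner has expected total loss $O_j(\sigma^{-j-1})$ against every realizable $\sigma$-smooth adversary, for all $T$.
\end{theorem}
\begin{proof}
Choose $n_0=O_j(\log(2/\sigma))$ with $2^{-n_0/5}\le\frac12(\sigma/2)^{J/2}$. The learner keeps a set $\cV$, initially all hypotheses of length at most $n_0$, and a queue, initially holding one arbitrary function. Divide time into blocks of $J+1$ rounds. Extending $T$ to complete the last block only increases the loss.

Throughout a block, the learner plays the plurality vote of $\cV$ if $\cV\ne\emptyset$, and the head of the queue otherwise. It picks one round of the block uniformly at random and measures that example in the standard basis, obtaining a \emph{test pair} $(x,y)$. It applies $\ID$ to the other $J$ examples. At the end of the block, it
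\begin{enumerate}[noitemsep]
\item appends the outcome of $\ID$ to the queue, using an arbitrary function for $\perp$,
\item deletes from $\cV$ all hypotheses that mislabel the test pair, and
\item removes the head of the queue if it was played and mislabels the test pair.
\end{enumerate}

The distributions within a block are independent of the position of its test round. So the expected total loss is $J+1$ times the expected number of test pairs on which the learner errs.

Each error of the vote at least halves $\cV$, so the vote errs $O_j(n_0)$ times. If $h^\star$ has length at most $n_0$, then $\cV$ never empties and we are done. Otherwise, by Lemma \ref{lem:overlap}(a,c), each block outputs $h^\star$ with conditional probability at least $\frac14(\sigma/2)^J$. The expected number of queue entries ahead of $h^\star$ is thus at most $4(2/\sigma)^J$. Each error of the queue removes one of these entries, and $h^\star$ never errs.
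\end{proof}

\begin{corollary}[The hierarchy on $n$-bit inputs]\label{cor:finite}
Let $\cH$ be a good family of boolean functions on $\{0,1\}^n$, and let $T\ge n$. Against realizable $\sigma$-smooth adversaries, the optimal expected total loss is $O_j(n)$ for classical learners, $\Omega_j(n/\log n)$ for $j$-copy learners, and $O_j(\sigma^{-j-1})$ for $(j+1)$-copy learners.
\end{corollary}
\begin{proof}
The majority vote of the hypotheses consistent with the past draws errs at most $\log K$ times. By Theorem \ref{thm:batch-lb}, a $j$-copy learner loses at least $1/4$ in expectation in each of the first $\lfloor c_jn/\log(2n)\rfloor$ rounds. The proof of Theorem \ref{thm:real} applies with a single length and with $V_n$ the identity.
\end{proof}

\subsubsection{Agnostic setting}

Two new difficulties arise here. A hypothesis may be accurate only in scattered rounds, so the learner must hide which examples it will combine. Also, the best hypothesis is selected in hindsight from an infinite class. We handle the first difficulty with long blocks and the second with Lemma \ref{lem:discover}.

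\begin{theorem}[Upper bound on the expected regret of a $(j+1)$-copy learner]\label{thm:agn}
For every $T\ge2$, some $(j+1)$-copy learner for $\cM_j$ has expected regret
\[
O_j\big(\sigma^{-1/2}\,T^{1-1/(2j+4)}\log T\big)
\]
against every $\sigma$-smooth adversary, simultaneously for all $\sigma\in(0,1]$.
\end{theorem}
\begin{proof}
Put $L=\lceil T^{1/(J+1)}\rceil$, $m=\lfloor T/L\rfloor$ and $n_0=\lceil3J\log^2T\rceil$. We may assume that $T$ is large enough for $L\ge J+1$. Divide time into $m$ blocks of $L$ rounds. The leftover rounds cost at most $L$.

\emph{The learner.} The expert set $\cE$ consists of the hypotheses of length at most $n_0$ and of $m$ \emph{slots}, so $\ln|\cE|=O_j(\log^2T)$. Every slot initially holds an arbitrary function. At the start of block $b$, the learner draws a uniformly random tuple $(t_0,\dots,t_J)$ of distinct rounds of the block. Then:
\begin{enumerate}[noitemsep]
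\item In each round, it plays a fresh draw from the distribution $q_b$ of Lemma \ref{lem:hedge}.
\item It measures the example of round $t_0$ in the standard basis. It sets $\hat g_b(i)=1$ if expert $i$ labels the resulting pair correctly, and $\hat g_b(i)=0$ otherwise.
\item It applies $\ID$ to the examples of rounds $t_1,\dots,t_J$, obtaining $o_b$. If $o_b\ne\perp$, it places $o_b$ in slot $b$ when the block ends.
\end{enumerate}

Let $\cG_b$ record everything before block $b$, together with the hypotheses played and the distributions chosen during block $b$. No outcome is used before its block ends, so the tuple is independent of $\cG_b$. Hence $\E[\hat g_b(i)\mid\cG_b]$ is the average accuracy of expert $i$ over the block. Moreover, $D_t$ is chosen without seeing the draw $h_t$. By Lemma \ref{lem:hedge}, the expected regret against the best expert is at most $L\sqrt{2m\ln|\cE|}$.

\emph{Accurate hypotheses are likely outcomes.} Fix $h$ of length $n>n_0$. Our choice of $n_0$ ensures that $k_n^{-1/2}\le T^{-1/2}$ and $2^{-n/(5J)}\le T^{-1/2}$. Let $\alpha_t=|\ip{\theta_h}{\psi_{D_t}}|\in[0,1]$, and let $s_b$ be the average of $\alpha_t^2$ over block $b$. Deleting fewer than $J$ rounds from the block leaves an average of at least $(s_b-J/L)_+$. Revealing $t_1,\dots,t_J$ one at a time therefore gives
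\[
\E\Big[\prod_{i=1}^J\alpha_{t_i}^2\;\Big|\;\cG_b\Big]\ge(s_b-J/L)_+^J .
\]
Put $p_b(h)=\Pr[o_b=h\mid\cG_b]$. By Lemma \ref{lem:overlap}(a) and the triangle inequality in $L^2$,
\[
(s_b-J/L)_+^{J/2}\le\sqrt{p_b(h)}+2^{-n/5}.
\]
Taking $J$-th roots yields $\sqrt{s_b}\le\sqrt{J/L}+p_b(h)^{1/(2J)}+T^{-1/2}$. The average of $\alpha_t$ over the block is at most $\sqrt{s_b}$. So Lemma \ref{lem:overlap}(b) gives
\begin{equation}\label{eq:block}
\frac1L\sum_{t\in\text{block }b}\acc(h,D_t)\le\sigma^{-1/2}\Big(2T^{-1/2}+\sqrt{J/L}+p_b(h)^{1/(2J)}\Big).
\end{equation}

\emph{The cost of discovery.} Let $\tau_h$ be as in Lemma \ref{lem:discover}, and put $Z=\sup_h\sum_{b\le\tau_h}p_b(h)$. In all blocks after $\tau_h$, slot $\tau_h$ holds $h$. So the total accuracy of $h$ exceeds that of the best expert by at most its accuracy during the first $\tau_h$ blocks. By (\ref{eq:block}) and H\"older's inequality, this is at most
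\[
\sigma^{-1/2}\,T\Big(2T^{-1/2}+\sqrt{J/L}+(Z/m)^{1/(2J)}\Big),
\]
simultaneously for all $h$ of length greater than $n_0$. Shorter hypotheses are experts themselves.

Lemma \ref{lem:discover} gives $\E Z=O(\log T)$. By Jensen's inequality, the expected regret is
\[
O_j\Big(L+Tm^{-1/2}\log T+\sigma^{-1/2}\,T\big(L^{-1/2}+m^{-1/(2J)}\log T\big)\Big).
\]
Both $L^{-1/2}$ and $m^{-1/(2J)}$ are $O(T^{-1/(2J+2)})$, and $2J+2=2j+4$. The first two terms are no larger than the stated bound.
\end{proof}

Theorems \ref{thm:online-lb}, \ref{thm:real} and \ref{thm:agn} together prove (\ref{eq:hierarchy}) in both settings.

\subsection{Finitely Many Labels}

The term $k_n^{-1/2}$ in Lemma \ref{lem:overlap}(b) forced us to let the label sets grow. We now show that no construction can avoid this. Call $\cH$ \emph{totally bounded} if, for every $\epsilon>0$, it has a finite $\epsilon$-cover in the distance $d(g,h)=\mu(g\ne h)$.

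\begin{theorem}[Collapse of the agnostic hierarchy for finite label sets]\label{thm:collapse}
Let $2\le|\cY|=k<\infty$, $\sigma\in(0,1]$ and $j\in\{0,1,\dots,\infty\}$. In the agnostic setting, $\cH\in\mathsf L_j$ if and only if $\cH$ is totally bounded.
\end{theorem}
\begin{proof}
If $\cE$ is a finite $\sigma\epsilon$-cover, then Lemma \ref{lem:hedge}, run on classical draws, gives expected regret at most $\epsilon T+\sqrt{2T\ln|\cE|}$. So totally bounded classes are learnable.

For the converse, define for each label $y$ a random nonnegative unit vector $v^y\in\mathbb R^k$.
\begin{itemize}[noitemsep]
\item If $k=2$, let $v^y=\ket{1-y}$ with probability $1/6$, and $v^y=\frac45\ket y+\frac35\ket{1-y}$ otherwise.
\item If $k\ge3$, put $r=\sqrt{k-1}$. Let $v^y=\ket y$ with probability $1/(r+1)$, and $v^y=(\one-\ket y)/r$ otherwise.
\end{itemize}
The mean $\bar v=\E v^y$ equals $\frac23\one$ or $\frac1{r+1}\one$, so it does not depend on $y$. On the other hand, $\E\,v^y(y')^2=(1-\gamma)/k+\gamma\one[y'=y]$, where $\gamma$ equals $\frac1{15}$ or $\frac{r-1}{r(r+1)}$ and is positive. Let $\Sigma_y$ be the covariance matrix of $v^y$.

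Suppose that $\cH$ contains infinitely many hypotheses at pairwise distance greater than $\epsilon$. Take $K=3k^T$ of them. For some large $n$, approximate them within $\epsilon/8$ by functions $f_1,\dots,f_K$ of the first $n$ bits. The adversary picks $a$ uniformly at random. In each round, it draws fresh independent copies $v_z$ of $v^{f_a(z)}$ for $z\in\{0,1\}^n$, and plays $D_t(x,y)=v_{x_{\le n}}(y)^2$. This distribution is $1$-smooth. Given $a$, the examples are independent, with density matrix
\[
\rho_a=\bar\psi\bar\psi^\dagger+2^{-n}\sum_z\ket z\!\bra z\otimes\Sigma_{f_a(z)},
\qquad\bar\psi=2^{-n/2}\sum_z\ket z\otimes\bar v .
\]
Replacing each $\Sigma_{f_a(z)}$ by $\frac1k\sum_y\Sigma_y$ gives a state $\rho$ with $\rho_a\preceq k\rho$ for all $a$.

Any function is within $3\epsilon/8$ of at most one $f_a$. Comparing with a run of the learner on copies of $\rho$, we get $\Pr[d(h_t,f_a)\le3\epsilon/8]\le k^T/K=1/3$. Hence $\E\,d(h_t,f_a)\ge\epsilon/4$. Given $a$, a function $g$ has expected accuracy $(1-\gamma)/k+\gamma(1-d(g,f_a))$, and some member of $\cH$ is within $\epsilon/8$ of $f_a$. Every quantum learner therefore has expected regret at least $\gamma\epsilon T/8$.
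\end{proof}

\subsection{Takeaways}

Under smoothness, the three models compared in \cite{MT} all differ. Thresholds have infinite Littlestone dimension but are totally bounded, which gives the familiar gap between the input-based model and the smooth classical model. The case $j=0$ of our results separates the latter from the quantum model, and the cases $j\ge1$ divide the quantum model into infinitely many more.

The label set plays a role that it does not play against unrestricted adversaries. With finitely many labels, an agnostic adversary can make the mean amplitudes independent of the target while the label probabilities still favor it. With many labels it cannot, because any accurate hypothesis has an amplitude that stands out (Lemma \ref{lem:overlap}).

\section{Conclusion}\label{sec:conclusion}

We have shown that, once point masses are excluded by smoothness, quantum examples enlarge the family of online learnable classes, and that each further example that can be measured jointly enlarges it again. Our lower bounds concern learners that discard the examples they measure, apart from the small memory of Remark \ref{rem:memory}. This leaves a stronger model open.
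\begin{itemize}
\item Is there a similar hierarchy for learners that keep a quantum memory as large as $j$ examples and may update it arbitrarily in every round?
\end{itemize}
Our classes are random, and we have not determined the optimal rates for them.
\begin{itemize}
\item Can the factor $\log n$ in Corollary \ref{cor:finite} be removed, and what is the right exponent in Theorem \ref{thm:agn}? Do explicit classes with efficient learners achieve the same gaps?
\item Is there a parameter of a hypothesis class that characterizes membership in $\mathsf L_j$?
\end{itemize}

\end{document}
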